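# Shift and Sum: A Short Proof of the Error Bound for Scalable Spectral Clustering with Cosine Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2021) bounded the distance between the eigenspace used by exact spectral clustering and the one used by a scalable algorithm for cosine similarity. We prove this bound by shifting one spectrum and summing a single scalar inequality. The proof uses only the spectral theorem and the Cauchy–Schwarz inequality. It gives the stated constant and does not need the smallness condition used in the original argument. We also correct and sharpen the accompanying corollary for data drawn from cones.

**Keywords.** spectral clustering, cosine similarity, eigenspace perturbation

## 1. Introduction

Spectral clustering [1,2] partitions $n$ objects into $k$ groups using the top $k$ eigenvectors of a normalized $n\times n$ similarity matrix. When $n$ is large this matrix is costly even to store, so many methods approximate it from a sample [3,4]. For cosine similarity, Chen [5] instead drops a diagonal term, after which the eigenvectors can be obtained directly from the data matrix.

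The main theorem of Chen's later analysis [6, Theorem 3.1] bounds the error caused by this step. Its proof quotes a perturbation theorem [7, Theorem A.1] of the kind established in [8]. That theorem requires the perturbation to be at most a quarter of the eigengap, a condition that is absent from Chen's statement.

The unrestricted statement can be deduced from known results. One can combine the Davis–Kahan theorem [9] with Weyl's inequality, or use the variant of Yu, Wang and Samworth [10]; see also [11]. The simplest earlier route we know is due to Vu and Lei [12] (see also [13]), and it combines a curvature lemma with Ky Fan's maximum principle [14]. Our contribution is a proof that needs none of these results. Section 4 compares the arguments and credits the ideas we borrow.

## 2. A Review of the Scalable Algorithm

Let $\mathbf X\in\mathbb R^{n\times d}$ have unit rows $\mathbf x_1^T,\dots,\mathbf x_n^T$. The cosine weights and the degrees are

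$$\mathbf W=\mathbf X\mathbf X^T-\mathbf I,\qquad d_i=\sum_{\ell\ne i}\mathbf x_i^T\mathbf x_\ell. \tag{1}$$

As in [6], all degrees are assumed positive. Put $\mathbf D=\operatorname{diag}(d_1,\dots,d_n)$, $\widetilde{\mathbf W}=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ and $\widetilde{\mathbf X}=\mathbf D^{-1/2}\mathbf X$. Then

$$\widetilde{\mathbf X}\widetilde{\mathbf X}^T-\widetilde{\mathbf W}=\mathbf D^{-1}. \tag{2}$$

Fix $1\le k<n$. The two algorithms embed the data as follows before applying $k$-means.

(a) The exact algorithm [2] uses $\widetilde{\mathbf U}_k=[\tilde{\mathbf u}_1\dots\tilde{\mathbf u}_k]$, where $\tilde{\mathbf u}_1,\dots,\tilde{\mathbf u}_n$ is an orthonormal eigenbasis of $\widetilde{\mathbf W}$.

(b) The scalable algorithm [5] uses $\widehat{\mathbf U}_k=[\hat{\mathbf u}_1\dots\hat{\mathbf u}_k]$, where $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_n$ is an orthonormal eigenbasis of $\widetilde{\mathbf X}\widetilde{\mathbf X}^T$. It computes these columns as left singular vectors of $\widetilde{\mathbf X}$.

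Both bases are ordered by decreasing eigenvalue, with ties broken arbitrarily. If outliers are removed first, $\mathbf X$ denotes the remaining data.

## 3. Analysis

We measure the error by the Frobenius norm of

$$\mathbf R=\widehat{\mathbf U}_k\widehat{\mathbf U}_k^T-\widetilde{\mathbf U}_k\widetilde{\mathbf U}_k^T,$$

and write $\langle\mathbf M,\mathbf N\rangle=\operatorname{tr}(\mathbf M^T\mathbf N)$.

### 3.1. Insights

Two observations lead to the proof.

- Multiplication by orthogonal matrices on either side preserves the inner product. We may therefore use one eigenbasis for the rows and the other for the columns:
$$\langle\mathbf M,\mathbf N\rangle=\sum_{i,j}(\hat{\mathbf u}_i^T\mathbf M\tilde{\mathbf u}_j)(\hat{\mathbf u}_i^T\mathbf N\tilde{\mathbf u}_j). \tag{3}$$

- Since $\operatorname{tr}\mathbf R=k-k=0$, every multiple of $\mathbf I$ is orthogonal to $\mathbf R$. So we do not have to locate the eigenvalues of $\widetilde{\mathbf W}$. We can shift them until the $k$th one lies in the middle of the eigengap of $\widetilde{\mathbf X}\widetilde{\mathbf X}^T$, and the shift will cancel however large it is.

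### 3.2. Analysis

**Theorem 3.1** (Chen [6, Theorem 3.1]). Suppose that the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\widetilde{\mathbf X}\widetilde{\mathbf X}^T$ satisfy $\delta_k=\lambda_k-\lambda_{k+1}>0$. Then

$$\|\widetilde{\mathbf U}_k\widetilde{\mathbf U}_k^T-\widehat{\mathbf U}_k\widehat{\mathbf U}_k^T\|_F\le\frac{2\sqrt n}{\delta_k}\|\mathbf D^{-1}\|_2. \tag{4}$$

*Proof.* Choose $\beta\in\mathbb R$ so that the eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $\widetilde{\mathbf W}+\beta\mathbf I$ have $\mu_k=(\lambda_k+\lambda_{k+1})/2$. By the definition of $\mathbf R$ and by (2),

$$\begin{aligned}
r_{ij}&:=\hat{\mathbf u}_i^T\mathbf R\,\tilde{\mathbf u}_j=(1_{i\le k}-1_{j\le k})\,\hat{\mathbf u}_i^T\tilde{\mathbf u}_j,\\
e_{ij}&:=\hat{\mathbf u}_i^T(\mathbf D^{-1}-\beta\mathbf I)\,\tilde{\mathbf u}_j=(\lambda_i-\mu_j)\,\hat{\mathbf u}_i^T\tilde{\mathbf u}_j.
\end{aligned}$$

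We have $\lambda_i-\mu_j\ge\delta_k/2$ when $i\le k<j$, and $\lambda_i-\mu_j\le-\delta_k/2$ when $j\le k<i$. For all other pairs $r_{ij}=0$. Hence $\frac{\delta_k}{2}r_{ij}^2\le e_{ij}r_{ij}$ for every $i,j$. Summing by (3), and then using $\operatorname{tr}\mathbf R=0$ and Cauchy–Schwarz, we get

$$\frac{\delta_k}{2}\|\mathbf R\|_F^2\le\langle\mathbf D^{-1}-\beta\mathbf I,\mathbf R\rangle=\langle\mathbf D^{-1},\mathbf R\rangle\le\sqrt n\,\|\mathbf D^{-1}\|_2\|\mathbf R\|_F. \tag{5}$$

This gives (4). □

The proof of the main theorem is now complete. The rest of this section concerns its consequences.

**Remark 3.1.** A more careful last step in (5) removes the factor $\sqrt n$. The symmetric matrix $\mathbf R$ has at most $2k$ nonzero eigenvalues $\rho_\ell$, and they sum to zero. Since $\mathbf D^{-1}$ is positive definite, expanding in an eigenbasis of $\mathbf R$ gives

$$\langle\mathbf D^{-1},\mathbf R\rangle\le\|\mathbf D^{-1}\|_2\sum_{\rho_\ell>0}\rho_\ell=\frac{\|\mathbf D^{-1}\|_2}{2}\sum_\ell|\rho_\ell|\le\frac{\sqrt{2k}}{2}\|\mathbf D^{-1}\|_2\|\mathbf R\|_F.$$

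Therefore

$$\|\mathbf R\|_F\le\frac{\sqrt{2k}}{\delta_k}\|\mathbf D^{-1}\|_2. \tag{6}$$

This bound can also be obtained from [10, Theorem 2] after a shift.

We turn to the cone model of [6]. The data have nonnegative entries and form $k$ clusters. Each cluster has at least $\gamma n$ points, all within angle $\theta$ of a unit vector $\mathbf t_j$. Assume $\gamma n\cos^2\theta>1$. For this model, [6, Corollary 3.1] asserts that

$$\|\mathbf R\|_F\le\frac{2\sqrt n}{\delta_k(\gamma n\cos^2\theta-1)}. \tag{7}$$

The derivation uses the estimate $d_i\ge\gamma n\cos^2\theta-1$ from the proof of [6, Theorem 3.2]. (The printed statement of that theorem omits the factor $n$.) The estimate treats each point as lying within angle $\theta$ of its cluster's centroid. If that is assumed, (7) follows from (4). The model, however, only controls the angle to the axis $\mathbf t_j$, and Example 3.1 below shows that (7) can fail. We use the following estimate instead.

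**Theorem 3.2.** In the cone model with $\theta<\pi/4$, every degree satisfies $d_i\ge(\gamma n-1)\cos2\theta$.

*Proof.* All terms of the sum in (1) are nonnegative. At least $\gamma n-1$ of them come from points in the same cluster as $\mathbf x_i$, and these points lie within angle $2\theta$ of $\mathbf x_i$. □

**Corollary 3.1.** In the cone model with $\theta<\pi/4$ and $\delta_k>0$,

$$\|\mathbf R\|_F\le\frac{\sqrt{2k}}{\delta_k(\gamma n-1)\cos2\theta}. \tag{8}$$

In particular, (7) holds whenever $\tan^2\theta\le1-\sqrt{k/(2n)}$.

*Proof.* Theorem 3.2 and (6) give (8). Under the extra condition,

$$(\gamma n-1)\cos2\theta=(\gamma n-1)\cos^2\theta\,(1-\tan^2\theta)\ge(\gamma n\cos^2\theta-1)\sqrt{k/(2n)},$$

so (8) implies (7). □

For fixed $k$ and $\theta<\pi/4$, the extra condition holds for all large $n$. It holds for every $n$ if $\sin^2\theta\le1/3$, because $\gamma n>1$ forces $n\ge2k$. This covers every circular cone contained in the first orthant of $\mathbb R^d$ with $d\ge3$. Indeed, such a cone contains the ball of radius $\sin\theta$ about $\mathbf t_j$, so each coordinate of $\mathbf t_j$ is at least $\sin\theta$, and $d\sin^2\theta\le1$.

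**Example 3.1.** Inequality (7) can fail at $\theta=\pi/4$. Take $d=2$, $k=\gamma=1$, $\mathbf t_1=(1,1)^T/\sqrt2$ and any fixed $n\ge3$. Let

$$\mathbf x_1=(\eta,\sqrt{1-\eta^2})^T,\qquad\mathbf x_2=\dots=\mathbf x_n=(1,0)^T,$$

and let $\eta\downarrow0$. Then $d_1=(n-1)\eta$ and $d_i=n-2+\eta$ for $i\ge2$. The positive semidefinite matrix $\widetilde{\mathbf X}\widetilde{\mathbf X}^T$ has first diagonal entry $1/d_1$ and trace at most $1/d_1+2$. Hence $1/d_1\le\lambda_1\le1/d_1+2$ and $\lambda_2\le2$. Thus $\delta_1\to\infty$, and the right side of (7) tends to $0$.

The first coordinate $a$ of $\hat{\mathbf u}_1$ satisfies $1/d_1\le\lambda_1a^2+\lambda_2$, so $a^2\to1$. The matrix $\widetilde{\mathbf W}$ is nonnegative and irreducible, with positive eigenvector $(\sqrt{d_i})_i$. By the Perron–Frobenius theorem this vector spans the top eigenspace, so the squared first coordinate of $\tilde{\mathbf u}_1$ is $d_1/\sum_id_i\to0$. The first diagonal entry of $\mathbf R$ therefore tends to $1$, and (7) fails for small $\eta$.

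## 4. Discussions

The table lists the intermediate results on which each route to (4) depends.

| Route | Intermediate results | Extra hypothesis |
|---|---|---|
| Chen [6] | Projector perturbation theorem [7] | Small perturbation |
| Davis–Kahan [9] | $\sin\Theta$ theorem, Weyl's inequality, conversion from angles to projectors | None |
| Yu–Wang–Samworth [10] | Weyl's inequality, upper and lower residual bounds, conversion from angles to projectors | None |
| Lutzeyer–Walden [11] | Operator-norm $\sin\Theta$ theorem for two choices of intervals, comparison of subspace metrics | Gap in both spectra |
| Vu–Lei [12] | Curvature lemma, Ky Fan's principle, conversion from angles to projectors | None |
| Section 3.2 | None | None |

The closest argument is that of Vu and Lei. The inequality $\frac{\delta_k}{2}\|\mathbf R\|_F^2\le\langle\mathbf D^{-1},\mathbf R\rangle$ in (5) is a case of their variational $\sin\Theta$ theorem [12, Corollary 4.1], and they also finish with Cauchy–Schwarz. Their route treats the two matrices separately. The curvature lemma [12, Lemma 4.2] bounds $\langle\widetilde{\mathbf X}\widetilde{\mathbf X}^T,\mathbf R\rangle$ from below in terms of principal angles, Ky Fan's principle gives $\langle\widetilde{\mathbf W},\mathbf R\rangle\le0$, and an identity converts the angles to $\|\mathbf R\|_F$. That proof is already short. The midpoint shift makes the required inequality hold entry by entry, so one comparison of real numbers replaces all three steps.

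The other devices in our proof also have precedents:

- The formula for $e_{ij}$ is the entrywise form of the equation behind the Davis–Kahan theorem [9].
- Summing a scalar inequality with weights $(\hat{\mathbf u}_i^T\tilde{\mathbf u}_j)^2$ is the usual way to prove Klein's trace inequality; see [15].
- Shifts by multiples of $\mathbf I$ are used in [6] to make the perturbation positive semidefinite, and in [11] to adjust the separation of the spectra.
- Reiß and Wahl [16] use the equal traces of two projectors to insert a free constant into the excess risk of principal component analysis.

We have not found these devices combined as in Section 3.2. We claim that arrangement only, and not the bounds (4) and (6) themselves.

## 5. Conclusion

Once the two spectra are split at a common point, Chen's bound follows by summing one scalar inequality, for a perturbation of any size. In the cone model with fixed $k$, $\gamma$ and $\theta<\pi/4$, and with the eigengap bounded away from zero, the same computation gives an error of $O(n^{-1})$, improving the rate $O(n^{-1/2})$ stated in [6].
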